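# Fundamental Limits of Distributed Covariance Matrix Estimation with Entanglement and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coordinates of a sub-Gaussian vector in $\mathbb R^d$ are divided evenly among agents, estimating its covariance matrix within $\varepsilon$ in operator norm takes about $d^2/\varepsilon^2$ bits, with or without interaction. We determine the cost when the parties share entanglement or send qubits. Suppose that there are $m\ge d$ samples and that no agent holds more than two thirds of the coordinates. If the agents send $B$ bits to a server and receive $F$ bits of feedback, the minimax error is
$$\sqrt{\frac dm}+\frac{d^2}{\sqrt{(B+d^2)(\min\{B,F\}+d^2)}},$$
up to factors that are logarithmic in the accuracy and do not grow with the dimension. So entanglement alone does not help, and feedback alone does not help, but together they reduce the cost to $d^2/\varepsilon$. The lower bound holds for any number of rounds. It comes from a contraction inequality for every Hermite degree, which shows that the output distribution of a protocol is nearly a low-degree polynomial in the cross-covariance. The upper bound uses one round of feedback, for any number of agents. We also extend the conditional strong data processing inequality to quantum side information, and we show that the sample covariance matrix can be reproduced, up to a statistically negligible error, at zero communication rate.

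## 1 Introduction

In many estimation problems the features of each sample are recorded at different sites. A site can estimate its own block of the covariance matrix, but its data say nothing about the correlations with other sites. All knowledge of these must be obtained by communication.

Rahmani, Yassaee and Aref [1] determined the cost up to logarithmic factors. An agent that holds $d_k$ of the $d$ features must send about $dd_k/\varepsilon^2$ bits for a server to reach error $\varepsilon$ in operator norm. Two interacting agents need about $d_1d_2/\varepsilon^2$ bits. Since about $d/\varepsilon^2$ samples are needed in any case, an optimal protocol for a balanced split does essentially no better than forwarding the samples.

The proofs rest on strong data processing inequalities (SDPIs) for classical messages. Quantum amplitude estimation is known to beat the $1/\varepsilon^2$ law for a single correlation, so two questions arise:

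1. What is the cost of estimating a covariance matrix when all protocols allowed by quantum mechanics are admitted?
2. How much of the communication must flow back from the server, and in how many rounds?

We answer both. Budgets are still counted in classical bits, but the parties may share an entangled state that is independent of the data. By teleportation, this covers protocols that send qubits. For a balanced split, the total cost is as follows, up to logarithmic factors.

| | no feedback | feedback |
|---|---|---|
| no entanglement | $d^2/\varepsilon^2$ [1] | $d^2/\varepsilon^2$ [1] |
| entanglement | $d^2/\varepsilon^2$ | $d^2/\varepsilon$ |

The entries of the last row are the ends of a curve. For $d^2\le F\le B$, the optimal uplink and feedback budgets satisfy
$$B\cdot F\approx d^4/\varepsilon^2 .$$
Thus $\gamma$ bits of feedback per unknown parameter divide the uplink cost by $\gamma$, until the two directions carry equal traffic.

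### 1.1 Prior works

#### 1.1.1 Prior Works on Distributed Covariance Matrix Estimation

Estimation from separately compressed correlated sources goes back to Zhang and Berger [3] and is surveyed by Han and Amari [4]. Hadar and Shayevitz [5] gave protocols for Gaussian correlations. Hadar, Liu, Polyanskiy and Shayevitz [2] proved that one correlation costs $\Theta(1/\varepsilon^2)$ bits, even with interaction.

Our starting point is [1], which introduced the conditional SDPI (C-SDPI) and treated matrices and many agents. Tan and Han [6] applied the C-SDPI to sparse cross-covariances. All these works concern classical protocols.

#### 1.1.2 Prior Works on Quantum Communication

Cleve and Buhrman [7] showed that entanglement can reduce classical communication. For one correlation, amplitude estimation [9] and the simulation of Buhrman, Cleve and Wigderson [8] give a many-round protocol with $\widetilde O(1/\varepsilon)$ qubits. This is nearly optimal for the related Gap-Hamming problem [10, footnote 1]. Oshio, Wada and Yamamoto [12] showed that amplitude estimation can be parallelized to logarithmic depth.

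For matrices, Haah, Kothari, O'Donnell and Tang [13] proved that estimating a $d$-dimensional unitary takes $\Theta(d^2/\varepsilon)$ black-box queries. That result anticipates the order $d^2/\varepsilon$, but a query lower bound does not constrain parties who see their whole inputs. Montanaro and Shao [14] studied quantum communication for linear regression with a quantum state as output. We know of no earlier determination of the quantum cost of covariance estimation. We also know of no earlier trade-off between the two directions, even for one correlation.

Several of our tools have known origins.

- Bounding quantum protocols by factorization and polynomial approximation is due to Razborov [11]; see also [15].
- The closest precedent for our one-way inequality is the matrix hypercontractive inequality of Ben-Aroya, Regev and de Wolf [16]. Our moment estimate is of the noncommutative Khintchine type and uses flattenings of a tensor, as in Haagerup and Pisier [17].
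- Farhi, Goldstone, Gutmann and Sipser [18] counted distinguishable hypotheses by the dimension of a space of polynomials.
- Our proof of the quantum C-SDPI follows the semigroup method of Carlen and Cordero-Erausquin [19]. A heat-flow argument with quantum side information appears in [20].
- The protocol combines the geometric phase of displacement operators [21, 22], Jordan's simultaneous readout of many phases [23], and the encoding of data in weak coherent states [24].

### 1.2 Main Contributions

- **A trade-off for all protocols.** We prove a lower bound in terms of the product of the budgets in the two directions across any cut (Theorem 4.1). It holds for any number of rounds and samples and any amount of entanglement.
- **A quantum C-SDPI.** The contraction coefficient computed in [1] remains valid with quantum side information (Theorem 3.1). Hence the bound $dd_k/\varepsilon^2$ of [1] survives entanglement when there is no feedback, for every split (Theorem 4.2).
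- **A scheme with one round of feedback.** It attains the trade-off on all links at once, with the optimal order of samples (Theorem 4.3). Together with the lower bound, it gives the minimax rate (Theorem 4.4).
- **Full efficiency at zero rate.** In fixed dimension, slightly more than $\sqrt m\log m$ bits reproduce the sample covariance matrix up to $o_P(m^{-1/2})$ (Corollary 4.5). Classically, even error $O(m^{-1/2})$ needs $\Omega(m)$ bits [2].
- **Two agents.** For all $d_1,d_2$, the interactive cost of cross-covariance estimation is $\widetilde\Theta(d_1d_2/\varepsilon)$ (Theorem 7.1).

### 1.3 Paper Structure

Section 2 collects standard facts, and Section 3 proves the two contraction inequalities. Section 4 defines the model and states the results. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats two interacting agents, and Section 8 lists what remains open. Two computations are placed in the appendices.

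### 1.4 Notations

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $[K]=\{1,\dots,K\}$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_{\mathsf F}$. For vectors and tensors, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Information is measured in nats, and $D(\cdot\|\cdot)$ is quantum relative entropy. A POVM is a family of positive semidefinite matrices that sum to the identity. See [29] for basic quantum information.

## 2 Preliminaries

### 2.1 Packing Numbers and Sub-Gaussian Matrices

A random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A vector is $\sigma$-sub-Gaussian if its inner product with every unit vector is.

**Lemma 2.1** ([1, Appendix A.6]). For $R,\Delta>0$, the set $\{\mathbf A\in\mathbb R^{d_2\times d_1}:\|\mathbf A\|\le R\}$ contains at least $\big(R\sqrt{d_1\wedge d_2}/(14\Delta)\big)^{d_1d_2}$ matrices at pairwise Frobenius distance at least $\Delta$.

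**Lemma 2.2.** Let $\mathbf M$ have at most $t$ rows, at most $t$ columns, and independent centered $s$-sub-Gaussian entries. Then $\mathbb P[\|\mathbf M\|>11s\sqrt t]\le e^{-10t}$.

*Proof.* Take $1/4$-nets of the two unit spheres, each with at most $9^t$ points. The norm is at most twice the maximum of $u^\top\mathbf Mv$ over the nets, and each such variable is $s$-sub-Gaussian. The union bound gives $81^te^{-121t/8}\le e^{-10t}$. ∎

### 2.2 Hermite Expansions

Let $X$ be standard Gaussian in $\mathbb R^N$. A square-integrable function has an orthogonal expansion $g=\sum_{j\ge0}g_j$. Here $g_j=I_j(\mathsf a)$ is the Hermite polynomial (Wiener chaos) given by a symmetric tensor $\mathsf a$ of order $j$. For a general tensor, $I_j$ is applied to its symmetrization. We use the following facts [25, 26], entrywise for vector and matrix functions.

- **(H1)** $\mathbb E|I_j(\mathsf a)|^2\le j!\,|\mathsf a|^2$, with equality for symmetric $\mathsf a$.
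- **(H2)** For a polynomial $g$, $\mathbb E[gI_j(\mathsf a)]=\langle\mathbb E\nabla^jg,\mathsf a\rangle$. Hence $g_j=I_j(\mathbb E\nabla^jg)/j!$.
- **(H3)** $I_j(\mathsf a)I_n(\mathsf v)=\sum_{i=0}^{j\wedge n}i!\binom ji\binom niI_{j+n-2i}(\mathsf a\otimes_i\mathsf v)$, where $\otimes_i$ contracts $i$ pairs of indices.
- **(H4)** Call $(X,Y)$ *$\mathbf A$-correlated* if it is jointly Gaussian with standard marginals and $\mathbb E[YX^\top]=\mathbf A$, where $\|\mathbf A\|\le1$. Then $\mathbb E[I_j(\mathsf a)(Y)\mid X]=I_j((\mathbf A^\top)^{\otimes j}\mathsf a)(X)$.

A sample of $m$ independent $\mathbf A$-correlated pairs is one $(\mathbf A\otimes\mathbf I_m)$-correlated pair.

### 2.3 Coherent States

A system of $M$ modes has state space $\bigoplus_{j\ge0}\mathrm{Sym}^j(\mathbb C^M)$, where $j$ is called the photon number. The coherent state with amplitude $z\in\mathbb C^M$ is $|z\rangle=e^{-|z|^2/2}\bigoplus_jz^{\otimes j}/\sqrt{j!}$. We need four standard facts [27].

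- **(C1)** If the modes are divided into groups, $|z\rangle$ is the tensor product of the coherent states of the groups. The photon number of $|z\rangle$ is Poisson with mean $|z|^2$.
- **(C2)** For a unitary $\mathbf U$ on $\mathbb C^M$, the map $|z\rangle\mapsto|\mathbf Uz\rangle$ extends to a unitary that preserves the photon number.
- **(C3)** For $z'\in\mathbb C^M$, the *displacement* $|z\rangle\mapsto e^{\mathrm i\operatorname{Im}(z^*z')}|z+z'\rangle$ extends to a unitary. It is the tensor product of the displacements of the groups.
- **(C4)** The subspace with at most $N$ photons has dimension $\binom{N+M}N\le(e(1+M/N))^N$.

## 3 Strong Data Processing with Quantum Side Information

All matrices in this section have finite size, and all functions are measurable. No constant depends on the size of the matrices.

### 3.1 The C-SDPI for Quantum Side Information

Let $\omega(x)$ be a density matrix for each $x\in\mathbb R^N$, and let $\bar\omega=\mathbb E\omega(X)$. The information that this state carries about a standard Gaussian $X$ is
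$$\chi(\omega)=\mathbb E\,D(\omega(X)\|\bar\omega).$$
For an $\mathbf A$-correlated pair, put $\omega_{\mathbf A}(y)=\mathbb E[\omega(X)\mid Y=y]$.

**Theorem 3.1.** For every random matrix $\mathbf A$ with $\|\mathbf A\|\le1$,
$$\mathbb E\,\chi(\omega_{\mathbf A})\le\big\|\mathbb E[\mathbf A^\top\mathbf A]\big\|\,\chi(\omega).$$

For diagonal $\omega$, this is the mutual information form of the Gaussian C-SDPI in [1, Section 3.2].

*Proof.* By mixing with a small multiple of the identity and passing to the limit, we may assume that the eigenvalues of $\omega$ are bounded away from zero. For $\rho\succ0$ and Hermitian $H,H'$, let
$$\mathcal Q_\rho(H,H')=\int_0^\infty\operatorname{tr}\big[H(\rho+s)^{-1}H'(\rho+s)^{-1}\big]\,ds .$$
This is a real inner product, and $(\rho,H)\mapsto\mathcal Q_\rho(H,H)$ is jointly convex by a theorem of Lieb [28]. For smooth $\omega$, define the positive semidefinite matrix $\mathbf J(\omega)_{ij}=\mathbb E\,\mathcal Q_\omega(\partial_i\omega,\partial_j\omega)$.

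Let $\omega^t=\omega_{e^{-t}\mathbf I}$ be the Ornstein–Uhlenbeck evolution of $\omega$. For $t>0$ it is smooth with bounded derivatives, and $\partial_t\omega^t=\sum_i(\partial_i^2-x_i\partial_i)\omega^t$. Integration by parts gives
$$\frac d{dt}\,\mathbb E\operatorname{tr}[\omega^t\ln\omega^t]=-\sum_i\mathbb E\operatorname{tr}[\partial_i\omega^t\,\partial_i\ln\omega^t]=-\operatorname{tr}\mathbf J(\omega^t).$$
In $L^2$, $\omega^t$ tends to $\omega$ as $t\to0$ and to $\bar\omega$ as $t\to\infty$. Therefore $\chi(\omega)=\int_0^\infty\operatorname{tr}\mathbf J(\omega^t)\,dt$.

We have $(\omega_{\mathbf A})^t=(\omega^t)_{\mathbf A}$, since both equal $\omega_{e^{-t}\mathbf A}$. Also $\partial_i(\omega^t)_{\mathbf A}=\big(\sum_jA_{ij}\partial_j\omega^t\big)_{\mathbf A}$. Jensen's inequality for the conditional expectation given $Y$ now yields
$$\operatorname{tr}\mathbf J\big((\omega_{\mathbf A})^t\big)\le\operatorname{tr}\big[\mathbf A^\top\mathbf A\,\mathbf J(\omega^t)\big].$$
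Average over $\mathbf A$ and integrate over $t$. ∎

### 3.2 Contraction at Every Hermite Degree

We will write a protocol with feedback as a sum of exponentially many one-way terms. A bound on mutual information is too weak to survive this sum, so we need a statement with exponentially small error.

**Definition 3.2.** A function $\phi(x,y)$ is a *one-way kernel of cost $b\ge0$* if, possibly after exchanging $x$ and $y$,
$$\phi(x,y)=\operatorname{tr}[h(x)g(y)],$$
where $h,g$ are Hermitian, $\|g(y)\|\le1$, and there are matrices $\omega(x)$ and $\tau$ such that
$$-\omega(x)\preceq h(x)\preceq\omega(x),\qquad0\preceq\omega(x)\preceq\tau,\qquad\operatorname{tr}\omega(x)\le1,\qquad\operatorname{tr}\tau\le2^b .$$

The following moment estimate is proved in Appendix A.

**Lemma 3.3.** Let $g$ be Hermitian with $\|g(x)\|\le1$ for all $x$. For all integers $j,l\ge1$,
$$\big\|\mathbb E\,g_j(X)^{2l}\big\|\le(8el)^{jl}.$$

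**Theorem 3.4.** Let $\phi$ be a one-way kernel of cost $b$, and let $\mathbb E_{\mathbf A}$ refer to $m$ independent $\mathbf A$-correlated pairs. There are homogeneous polynomials $\phi_j$ of degree $j$ such that, for $\|\mathbf A\|\le1$,
$$\mathbb E_{\mathbf A}\phi=\sum_{j\ge0}\phi_j(\mathbf A),\qquad|\phi_j(\mathbf A)|\le\Big(44\Big(1+\frac bj\Big)\|\mathbf A\|^2\Big)^{j/2}\quad(j\ge1).$$
In particular, for every integer $r\ge1$,
$$\Big|\mathbb E_{\mathbf A}\phi-\sum_{j\le r}\phi_j(\mathbf A)\Big|\le2^{-r}\qquad\text{whenever}\qquad\|\mathbf A\|\le\frac1{14}\sqrt{\frac r{b+r}}.\tag{1}$$

*Proof.* Let $X,Y$ denote the full samples. Let $G_j(X)$ be the degree-$j$ component of $G(X)=\mathbb E_{\mathbf A}[g(Y)\mid X]$, and put $\phi_j(\mathbf A)=\mathbb E\operatorname{tr}[h(X)G_j(X)]$. By (H4), this is a homogeneous polynomial of degree $j$ in $\mathbf A$. The series converges to $\mathbb E_{\mathbf A}\phi$ because $h$ is bounded and $\sum_jG_j$ converges in $L^2$.

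By homogeneity, it suffices to bound $\phi_j$ when $\|\mathbf A\|=1$. Since $\|G\|\le1$, Lemma 3.3 applies to $G$. Splitting $G_j$ into its positive and negative parts gives $|\operatorname{tr}[hG_j]|\le\operatorname{tr}[\omega\,(G_j^2)^{1/2}]$. The spectral measure of $G_j(X)$ in $\omega(X)$, averaged over $X$, has mass at most one. Hölder's inequality for this measure gives
$$|\phi_j(\mathbf A)|\le\big(\mathbb E\operatorname{tr}[\omega G_j^{2l}]\big)^{1/2l}\le\big(\operatorname{tr}[\tau\,\mathbb EG_j^{2l}]\big)^{1/2l}\le2^{b/2l}(8el)^{j/2}.$$
Take $l=\lfloor b/j\rfloor+1$. Then $2^{b/2l}\le2^{j/2}$ and $l\le1+b/j$, and the bound follows from $16e<44$.

Under the condition in (1), every $j>r$ satisfies $|\phi_j(\mathbf A)|\le(44/196)^{j/2}\le2^{-j}$. Summing proves (1). ∎

## 4 Application: Distributed Covariance Matrix Estimation with Entanglement and Feedback

### 4.1 Problem formulation

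There are $K\ge2$ agents and a server, which we call party $0$. The data are $m$ independent samples of a $\sigma$-sub-Gaussian vector in $\mathbb R^d$ with covariance matrix $\mathbf C$. Agent $k$ sees its own $d_k\ge1$ coordinates of every sample, and $\sum_kd_k=d$. The server sees no data.

The $K+1$ parties share an arbitrary finite-dimensional quantum state $\psi$ that does not depend on the data. A protocol has finitely many steps in a prescribed order. In each step, one party applies a quantum instrument (a general measurement) to its own system and sends the outcome, a bit string of prescribed length. The instrument may depend on that party's data and on the bits it has sent and received.

Agent $k$ sends $B_k$ bits in total to the server and receives $F_k$ bits from it. Finally, the server measures its system to produce $\widehat{\mathbf C}$. The minimax distortions are
$$\mathcal M_{\mathsf{op}}=\inf\sup\mathbb E\|\widehat{\mathbf C}-\mathbf C\|,\qquad\mathcal M_{\mathsf F}=\inf\sup\mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf F}.$$
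The infimum is over protocols and the supremum is over $\sigma$-sub-Gaussian distributions. With trivial $\psi$ and $F_k=0$, this is the problem of [1].

Teleportation replaces a qubit by two bits, so our lower bounds apply to qubit messages as well. Conversely, our scheme can be run with qubit messages and no prior entanglement.

### 4.2 Minimax Lower Bounds

For a nonempty proper subset $\mathcal S\subset[K]$, let $d_{\mathcal S},B_{\mathcal S},F_{\mathcal S}$ be the sums of $d_k,B_k,F_k$ over $\mathcal S$. Let $p_{\mathcal S}=d_{\mathcal S}(d-d_{\mathcal S})$ be the number of correlations across the cut. Write $B=\sum_kB_k$ and $F=\sum_kF_k$.

**Theorem 4.1.** For every $m$ and every such $\mathcal S$,
$$\mathcal M_{\mathsf{op}}\wedge\frac{\mathcal M_{\mathsf F}}{\sqrt{d_{\mathcal S}\wedge(d-d_{\mathcal S})}}\ \ge\ c\sigma^2\left(\frac{p_{\mathcal S}}{\sqrt{(B_{\mathcal S}+p_{\mathcal S})(F_{\mathcal S}+p_{\mathcal S})}}\ \vee\ \frac{p_{\mathcal S}}{B+p_{\mathcal S}}\right).$$

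Without feedback, the C-SDPI gives more when $\mathcal S$ holds most of the features.

**Theorem 4.2.** If $F_{\mathcal S}=0$, then for every $m$,
$$\mathcal M_{\mathsf{op}}\wedge\frac{\mathcal M_{\mathsf F}}{\sqrt{d_{\mathcal S}\wedge(d-d_{\mathcal S})}}\ \ge\ c\sigma^2\sqrt{\frac{dd_{\mathcal S}}{B_{\mathcal S}+dd_{\mathcal S}}}.$$

Both theorems already hold for Gaussian data, and for estimating only the block across the cut.

### 4.3 Achievability of the Minimax Lower Bounds

For $0<\varepsilon\le1$, define
$$\alpha(p,B,F)=\frac p{\sqrt{(B+p)((B\wedge F)+p)}},\qquad\Lambda(\varepsilon)=\ell\Big(1+\frac\ell d\Big),\quad\text{where }\ell=\ln\frac e\varepsilon .$$
Thus $\Lambda\le2\ell^2$ always, and $\Lambda\le2\ell$ when $d\ge\ell$.

**Theorem 4.3.** There are universal constants $c,C$ with the following property. Suppose that $0<\varepsilon\le1$, $m\ge Cd/\varepsilon^2$, and
$$\alpha(dd_k,B_k,F_k)\le\frac{c\,\varepsilon}{\Lambda(\varepsilon)}\qquad\text{for all }k.$$
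Then some protocol has $\mathbb E\|\widehat{\mathbf C}-\mathbf C\|\le\sigma^2\varepsilon$ for every $\sigma$-sub-Gaussian distribution. It has three phases: the agents send, the server replies, and the agents send again.

Two phases cannot replace three. Messages that the server sends before hearing anything can be absorbed into $\psi$, and messages sent after the last uplink do not affect its output. In both cases Theorem 4.2 applies.

### 4.4 The Minimax Rate

The following is our main result.

**Theorem 4.4.** Suppose that $\max_kd_k\le2d/3$, and put $\beta=\sqrt{d/m}\wedge1$. Then
$$c\sigma^2(\beta\vee\alpha)\ \le\ \mathcal M_{\mathsf{op}}\ \le\ C\sigma^2\big(\beta\vee\alpha\Lambda(\alpha)\big)$$
in each of the following settings.

1. Only the totals $B,F\ge0$ are prescribed, and $\alpha=\alpha(d^2,B,F)$. Here the same bounds hold for $\mathcal M_{\mathsf F}/\sqrt d$.
2. Individual budgets with $F_k\le B_k$ are prescribed, and $\alpha=\max_k\alpha(dd_k,B_k,F_k)$.

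*Proof.* The output of any protocol is a randomized function of the samples. Hence the centralized bounds $\mathcal M_{\mathsf{op}}\ge c\sigma^2\beta$ and $\mathcal M_{\mathsf F}\ge c\sigma^2\sqrt d\,\beta$ apply; see [1, Appendix E.1.2] and the references there.

In the first setting, choose $\mathcal S$ with $d/3\le d_{\mathcal S}\le2d/3$. To do so, take one agent with $d_k\ge d/3$ if there is one, and otherwise add agents until $d_{\mathcal S}\ge d/3$. Then $2d^2/9\le p_{\mathcal S}\le d^2$. The two terms of Theorem 4.1 cover the cases $F\le B$ and $F>B$. In the second setting, use $\mathcal S=\{k\}$, for which $dd_k/3\le p_{\mathcal S}\le dd_k$.

For the upper bound in the first setting, allocate $B_k=\lfloor Bd_k/d\rfloor$ and $F_k=\lfloor Fd_k/d\rfloor$. Then $\alpha(dd_k,B_k,F_k)\le2\alpha$. In both settings, put $\varepsilon=C'(\sqrt{d/m}\vee\alpha\Lambda(\alpha))$ for a large constant $C'$. If $\varepsilon>1$, output zero. Otherwise $\Lambda(\varepsilon)\le\Lambda(\alpha)$ and Theorem 4.3 applies. Finally, $\|\cdot\|_{\mathsf F}\le\sqrt d\,\|\cdot\|$. ∎

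The classical theory [3, 4] asks how much statistical efficiency is lost at a given number of bits per sample. With entanglement and one round of feedback, none is lost even at rate zero.

**Corollary 4.5.** Fix $d$, and let $\kappa_m\to\infty$ arbitrarily slowly. For centered $\sigma$-sub-Gaussian data, let $\widetilde{\mathbf C}$ be the empirical second moment matrix. There are three-phase protocols with $B_k,F_k\le\kappa_m\sqrt m\ln m$ such that $\sqrt m\,\|\widehat{\mathbf C}-\widetilde{\mathbf C}\|\to0$ in probability. Conversely, $\mathcal M_{\mathsf{op}}=O(m^{-1/2})$ requires $(B_k+1)(F_k+1)=\Omega(m)$ for every $k$.

The proof is at the end of Section 6.

## 5 Proof of Lower Bounds

Fix $\mathcal S$. In this section only, write $d_1=d_{\mathcal S}$, $d_2=d-d_{\mathcal S}$ and $p=d_1d_2$. We use centered Gaussian data with
$$\mathbf C=\frac{\sigma^2}2\begin{bmatrix}\mathbf I&\mathbf A^\top\\\mathbf A&\mathbf I\end{bmatrix},\qquad\|\mathbf A\|\le1 .$$
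These distributions are $\sigma$-sub-Gaussian. After rescaling, the data $x$ of $\mathcal S$ and $y$ of $\mathcal S^c$ form $m$ independent $\mathbf A$-correlated pairs, and the protocol gives an estimate $\widehat{\mathbf A}$. Since
$$\|\widehat{\mathbf A}-\mathbf A\|_{\mathsf F}\le\sqrt{d_1\wedge d_2}\,\|\widehat{\mathbf A}-\mathbf A\|,$$
it suffices to bound the Frobenius error from below.

### 5.1 Decomposition into One-Way Kernels

Let $O$ be a function of the server's output that takes finitely many values.

**Lemma 5.1.** Let $s$ be a real function with $|s|\le1$, and let $(b,f)$ be any one of
$$\text{(i) }(B_{\mathcal S},F_{\mathcal S}),\qquad\text{(ii) }(F_{\mathcal S},B_{\mathcal S}),\qquad\text{(iii) }(0,B).$$
Then $\mathbb E[s(O)\mid x,y]$ is a sum of $2^f$ one-way kernels of cost $b$.

*Proof.* Let $u=(u',u'')$ be the uplink bits and $w=(w',w'')$ the feedback bits. One prime refers to $\mathcal S$ and two primes to $\mathcal S^c$.

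If the bits entering a group of parties are fixed in advance, the successive instruments of that group form one measurement. Its outcome consists of the bits that the group produces. Operations of different parties commute. Hence
$$\mathbb P[u,w,o\mid x,y]=\operatorname{tr}\big[\psi\,\big(E_0(w,o|u)\otimes E'(u'|w',x)\otimes E''(u''|w'',y)\big)\big],$$
where each factor is a POVM in the variables before the bar. Put
$$E_0^s(w|u)=\sum_os(o)E_0(w,o|u),\qquad J^s(w'|u',y)=\sum_{u'',w''}E_0^s(w|u)\otimes E''(u''|w'',y).$$
Write $E_0^1$ and $J^1$ for the case $s\equiv1$. Treating the server and $\mathcal S^c$ as one group shows that $J^1(\cdot|u',y)$ is a POVM. Also $-J^1\preceq J^s\preceq J^1$ and $-E_0^1\preceq E_0^s\preceq E_0^1$.

Below, a subscript on $\operatorname{tr}$ lists the systems traced out. For an operator $E$ on those systems, the map $E\mapsto\operatorname{tr}_{\bullet}[\psi E]$ preserves the semidefinite order.

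(i) There is one kernel for each $w'$. Take
$$h(x)=\omega(x)=\bigoplus_{u'}\operatorname{tr}_{\mathcal S}[\psi E'(u'|w',x)],\quad\tau=\bigoplus_{u'}\operatorname{tr}_{\mathcal S}\psi,\quad g(y)=\bigoplus_{u'}J^s(w'|u',y).$$

(ii) There is one kernel for each $u'$. Take
$$h(y)=\bigoplus_{w'}\operatorname{tr}_{0,\mathcal S^c}[\psi J^s(w'|u',y)],\quad\tau=\bigoplus_{w'}\operatorname{tr}_{0,\mathcal S^c}\psi,\quad g(x)=\bigoplus_{w'}E'(u'|w',x),$$
and define $\omega(y)$ like $h(y)$, with $J^1$ in place of $J^s$.

(iii) There is one kernel for each $u$. Take
$$h(x)=\bigoplus_w\operatorname{tr}_{0,\mathcal S}\big[\psi\,(E_0^s(w|u)\otimes E'(u'|w',x))\big],\quad g(y)=\bigoplus_wE''(u''|w'',y),$$
and $\omega(x)=\tau=\bigoplus_w\operatorname{tr}_{0,\mathcal S}[\psi E_0^1(w|u)]$.

In each case $\operatorname{tr}\omega=1$ and $\operatorname{tr}\tau=2^b$. The order relations of Definition 3.2 follow because every POVM element lies between $0$ and the identity. The kernels sum to $\mathbb E[s(O)\mid x,y]$. ∎

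Cases (i) and (ii) use only $E'$ and $J^s$. They therefore remain valid if the server and $\mathcal S^c$ are a single party.

### 5.2 The Output Distribution Is Nearly a Polynomial

Fix one of the pairs $(b,f)$, and put
$$r=f+3p,\qquad R=\frac1{14}\sqrt{\frac r{b+r}}.$$
Let $P_{\mathbf A}(o)$ be the probability that $O=o$. By Lemma 5.1 and Theorem 3.4, it is a convergent series of homogeneous polynomials in $\mathbf A$. Let $\widetilde P_{\mathbf A}(o)$ be the part of degree at most $r$.

Such expansions are unique, as one sees by restricting to lines through the origin. So, for each fixed $s$, the sum $\sum_os(o)\widetilde P_{\mathbf A}(o)$ is the part of degree at most $r$ of $\mathbb E_{\mathbf A}s(O)$. Apply (1) to each of the $2^f$ kernels and then maximize over $s$. This gives
$$\sum_o|P_{\mathbf A}(o)-\widetilde P_{\mathbf A}(o)|\le2^{f-r}\le\frac18\qquad\text{for }\|\mathbf A\|\le R.\tag{2}$$
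In case (i), the degree depends on the feedback but not on the uplink. The uplink affects only the radius.

### 5.3 A Rank Bound in Place of Fano's Inequality

**Lemma 5.2.** Let $\mathbf A_1,\dots,\mathbf A_M$ have norm at most $R$, and let $O$ take values in $[M]$. Then
$$\frac1M\sum_{v=1}^MP_{\mathbf A_v}(v)\le\frac18+\frac9{8M}\binom{r+p}p.$$

*Proof.* Consider the $M\times M$ matrix with $(v,o)$ entry $\widetilde P_{\mathbf A_v}(o)$. Each column lists the values of a polynomial of degree at most $r$ in $p$ variables, so the rank is at most $\binom{r+p}p$. By (2), each row has $\ell_1$ norm at most $9/8$, so each eigenvalue has modulus at most $9/8$. The number of nonzero eigenvalues, with multiplicity, is at most the rank. Thus the trace is at most $\frac98\binom{r+p}p$. Apply (2) once more to the diagonal entries. ∎

### 5.4 Proof of Theorem 4.1

Apply Lemma 2.1 with radius $R$ and
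$$\Delta=\frac{R\sqrt{d_1\wedge d_2}}{14}\cdot\frac p{3e(r+p)}.$$
It gives a packing of size $M\ge(3e(r+p)/p)^p\ge3\binom{r+p}p$. Let $O$ be the index of the packing point nearest to $\widehat{\mathbf A}$ in Frobenius norm.

By Lemma 5.2, $O$ is correct with average probability at most $1/2$. When it is wrong, the Frobenius error is at least $\Delta/2$. Since $r+p\le4r/3$ and $r\le3(f+p)$, we obtain
$$\max_v\mathbb E_{\mathbf A_v}\|\widehat{\mathbf A}-\mathbf A_v\|_{\mathsf F}\ge\frac\Delta4\ge\frac{c\,p\sqrt{d_1\wedge d_2}}{\sqrt{(f+p)(b+f+p)}}.\tag{3}$$
Choose whichever of (i) and (ii) has $f\le b$. Then $b+f+p\le2(b+p)$, which gives the first term of the theorem. Case (iii) gives the second. ∎

### 5.5 Proof of Theorem 4.2

If $d_1\le d_2$, then $dd_1/2\le p\le dd_1$, and the claim follows from Theorem 4.1. Assume $d_1>d_2$. We follow the averaged Fano argument of [1, Section 5], using Theorem 3.1 in place of the classical C-SDPI.

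By Lemma 2.1, there are $M\ge8^p$ matrices $\mathbf A_v$ of norm at most one at pairwise Frobenius distance at least $\sqrt{d_2}/112$. Let $V$ be uniform on $[M]$. Let $\mathbf W$ be an independent uniform signed permutation matrix of size $d_1$, and put
$$\mathbf A=\delta\mathbf A_V\mathbf W,\qquad\delta^2=\frac{d_1^2}{B_{\mathcal S}+d_1^2}.$$
Averaging over signs and permutations gives $\mathbb E[\mathbf W^\top\mathbf M\mathbf W]=(\operatorname{tr}\mathbf M/d_1)\mathbf I$ for every $\mathbf M$. Hence $\|\mathbb E\mathbf A^\top\mathbf A\|\le\delta^2d_2/d_1$, and tensoring with $\mathbf I_m$ preserves this bound.

Let $O$ list the nearest-point decisions about $V$, one for each possible value of $\mathbf W$. Since $F_{\mathcal S}=0$, case (i) of Lemma 5.1 has a single term:
$$\mathbb P[O=o\mid x,y]=\operatorname{tr}[\omega(x)g^{(o)}(y)].$$
Here $\omega(x)$ is a density matrix and $\{g^{(o)}(y)\}_o$ is a POVM. The average state minimizes the average relative entropy, and $\omega(x)\preceq\tau$. Therefore
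$$\chi(\omega)\le\mathbb E\,D\big(\omega(X)\,\|\,2^{-B_{\mathcal S}}\tau\big)\le B_{\mathcal S}\ln2 .$$
The data $Y$ are independent of $(V,\mathbf W)$, and measurement does not increase relative entropy. Theorem 3.1 now gives
$$I(V;O\mid\mathbf W)\le I(V,\mathbf W;O\mid Y)\le\mathbb E\,\chi(\omega_{\mathbf A\otimes\mathbf I_m})\le\delta^2\frac{d_2}{d_1}B_{\mathcal S}\ln2\le p\ln2 .$$
By Fano's inequality, the decision corresponding to the true $\mathbf W$ is wrong with probability at least $1-(p+1)/(3p)\ge1/3$. The expected Frobenius error is thus at least $c\delta\sqrt{d_2}$. Since $d/2\le d_1\le d$, this proves the theorem. ∎

## 6 Achievable Scheme: Proof of Theorem 4.3

By (C3), displacing a coherent state creates a phase proportional to the *product* of two amplitudes. By (C4), sending such a state costs roughly its *squared* amplitude. This is the source of the product of the two budgets. We use it to write the whole Gram matrix of the data into the phases of a register held by the server. All other systems must end in a state that does not depend on this register, and the last step of the protocol ensures this.

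### 6.1 Reading a Phase

For an integer $T\ge1$ and $q\in\{-T,\dots,T\}$, put $a_q=\binom{2T}{T+q}\binom{4T}{2T}^{-1/2}$. The next lemma is proved in Appendix B.

**Lemma 6.1.** The numbers $a_q^2$ form a centered $\sqrt T$-sub-Gaussian distribution. There is a measurement that, on the state $\sum_qa_qe^{\mathrm iq\theta}|q\rangle$, returns $\theta+\xi$ reduced modulo $2\pi$ to $(-\pi,\pi]$. The error $\xi$ is centered and $T^{-1/2}$-sub-Gaussian, and its law does not depend on $\theta$.

### 6.2 Estimating a Gram Matrix

**Proposition 6.2.** Let $\mathbf Z\in\mathbb R^{d\times n}$ satisfy $\|\mathbf Z\|\le1$, and let agent $k$ hold a block $\mathbf Z_k$ of $d_k$ rows. Fix $0<\eta\le1$, $t\ge d$ and numbers $\gamma_k\in[1,1/\eta]$. There is a three-phase protocol whose output satisfies $\|\widehat{\mathbf G}-\mathbf Z\mathbf Z^\top\|\le\eta$ with probability at least $1-e^{-t}$, and whose budgets are
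$$B_k\le\frac{Cd_kt}{\gamma_k\eta^2}\ln\Big(2+\frac nt\Big),\qquad F_k\le Cd_kt\,\gamma_k\ln\Big(2+\frac nt\Big).$$
No communication is needed for a block that the server already knows.

*Proof.* We first describe the protocol as if whole modes could be sent, and then truncate the messages. For a block that it knows, the server performs the agent's steps itself. Put
$$T=\Big\lceil\frac{121t}{\eta^2}\Big\rceil,\qquad L=\frac{122t}\eta,\qquad\lambda_k^2=\frac L{\gamma_k\eta}\ge L.$$
Let $\mathbf D$ be diagonal, with entry $\lambda_k$ on the rows of agent $k$, and let $\mathbf Y=\mathbf D\mathbf Z$.

**The register.** The server prepares $\sum_{\mathbf Q}a_{\mathbf Q}|\mathbf Q\rangle$, where $\mathbf Q$ ranges over $\{-T,\dots,T\}^{d\times d}$ and $a_{\mathbf Q}=\prod_{i,j}a_{Q_{ij}}$. Define
$$\mathbf H=\mathbf D^{-1}\frac{\mathbf Q+\mathbf Q^\top}2\mathbf D^{-1}\ \text{ if }\|\mathbf Q\|\le L,\qquad\mathbf H=0\ \text{ otherwise}.$$
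Then $\mathbf H$ is real symmetric and $\|\mathbf H\|\le1$. Put $\mathbf R=(\mathbf I-\mathbf H^2)^{1/2}$ and
$$\mathbf U_1=\begin{bmatrix}-\mathrm i\mathbf H&\mathbf R\\\mathbf R&-\mathrm i\mathbf H\end{bmatrix},\qquad\mathbf U_2=\frac1{\sqrt2}\begin{bmatrix}\mathbf I+\mathrm i\mathbf H&\mathbf R\\-\mathbf R&\mathbf I-\mathrm i\mathbf H\end{bmatrix}.$$
Both are unitary, because $\mathbf H$ and $\mathbf R$ commute and $\mathbf H^2+\mathbf R^2=\mathbf I$. We use two arrays of $d\times n$ modes. The matrices $\mathbf U_1,\mathbf U_2$ act on the stacked amplitudes by left multiplication, as in (C2), controlled by the register.

**Phase 1.** Agent $k$ sends $|\lambda_k\mathbf Z_k\rangle$. These modes form the first array, and the second starts in $|0\rangle$. The server applies $\mathbf U_1$. In the branch $\mathbf Q$, the state becomes
$$|-\mathrm i\mathbf H\mathbf Y\rangle\,|\mathbf R\mathbf Y\rangle .$$

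**Phase 2.** The server returns to each agent its rows of the first array. Agent $k$ displaces them by $\lambda_k\mathbf Z_k$. By (C3), the state becomes
$$e^{\mathrm i\operatorname{tr}(\mathbf Y^\top\mathbf H\mathbf Y)}\,|(\mathbf I-\mathrm i\mathbf H)\mathbf Y\rangle\,|\mathbf R\mathbf Y\rangle .$$

**Phase 3.** The agents send their modes back, and the server applies $\mathbf U_2$. Since $(\mathbf I+\mathrm i\mathbf H)(\mathbf I-\mathrm i\mathbf H)+\mathbf R^2=2\mathbf I$, the state becomes
$$e^{\mathrm i\operatorname{tr}(\mathbf Y^\top\mathbf H\mathbf Y)}\,|\sqrt2\,\mathbf Y\rangle\,|0\rangle .$$
The modes no longer depend on $\mathbf Q$. The server measures each entry of the register as in Lemma 6.1 and outputs the matrix $\widehat{\mathbf G}$ of outcomes.

**Accuracy.** Write $\mathbf G=\mathbf Z\mathbf Z^\top$. If $\|\mathbf Q\|\le L$, the phase equals $\sum_{i,j}Q_{ij}G_{ij}$. We have $L\ge11\sqrt{Tt}$, so by Lemmas 2.2 and 6.1 the other branches have total weight at most $e^{-10t}$. Hence the vector before the measurement is within distance $2e^{-5t}$ of
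$$\Psi=\bigotimes_{i,j}\Big(\sum_qa_qe^{\mathrm iqG_{ij}}|q\rangle\Big)\otimes|\sqrt2\,\mathbf Y\rangle|0\rangle .$$
On $\Psi$, the outcome is $\mathbf G+\boldsymbol\Xi$ modulo $2\pi$, where $\boldsymbol\Xi$ has independent centered $T^{-1/2}$-sub-Gaussian entries. By Lemma 2.2, $\|\boldsymbol\Xi\|\le\eta$ except with probability $e^{-10t}$. In that event $|G_{ij}+\Xi_{ij}|\le2<\pi$, so the reduction modulo $2\pi$ has no effect.

**Truncation.** Every row of $\mathbf Z$ has length at most one. Every row of $\mathbf H\mathbf Y$ belonging to agent $k$ has length at most $L/\lambda_k$. Thus, in every branch, the mean photon number on link $k$ is at most
$$\mu_{k,1}=d_k\lambda_k^2=\frac{122d_kt}{\gamma_k\eta^2},\qquad\mu_{k,2}=\frac{d_kL^2}{\lambda_k^2}=122d_kt\gamma_k,\qquad\mu_{k,3}=\mu_{k,1}+\mu_{k,2}$$
in the three phases. Note that $122d_kt\le\mu_{k,2}\le\mu_{k,1}$.

Before sending in phase $i$, the sender tests whether the message has at most $N_{k,i}=\lceil6\mu_{k,i}\rceil$ photons, using a two-outcome projective measurement. If the test fails, it sends $|0\rangle$. For the states of the untruncated protocol, the Poisson tail bound shows that a test fails with probability at most $(e/6)^{N_{k,i}}$. Since $K\le t$, the tests of one phase all pass except with probability at most $e^{-10t}$.

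Insert the projections of the three phases one at a time. This shows that the unnormalized vector for which all tests pass is within $3e^{-5t}$ of the untruncated final vector. It is therefore within $5e^{-5t}$ of $\Psi$. The success probability is at least
$$1-e^{-10t}-10e^{-5t}\ge1-e^{-t}.$$

**Cost.** Link $k$ has $d_kn$ modes, and $N_{k,i}\ge d_kt$. By (C4), each message fits into $O(N_{k,i}\ln(2+n/t))$ qubits, and teleportation doubles this count. The agents' operations are channels between finite-dimensional message spaces. The server's unitaries preserve the total photon number, which is bounded. So the protocol belongs to the model of Section 4.1. ∎

### 6.3 From Samples to the Covariance Matrix

*Proof of Theorem 4.3.* Put $\eta=\varepsilon/48$, $t=d+\ell$ and $n=\lceil C_1d/\varepsilon^2\rceil$, where $C_1$ is a large constant. We may assume $m\ge2n$.

**Samples.** As in [1], replace $n$ disjoint pairs of samples by their differences divided by $\sqrt2$. The new vectors are centered and $\sigma$-sub-Gaussian, with covariance $\mathbf C$. Divide them by $2\sigma\sqrt n$ and use them as the columns of $\mathbf Z$.

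The matrix $\widetilde{\mathbf C}=4\sigma^2\mathbf Z\mathbf Z^\top$ satisfies $\mathbb E\|\widetilde{\mathbf C}-\mathbf C\|\le C\sigma^2\sqrt{d/n}$ [1, Appendix F]. This is at most $\sigma^2\varepsilon/20$ for large $C_1$. Since $\|\mathbf C\|\le\sigma^2$, Markov's inequality gives $\|\mathbf Z\|^2\le1/2$ except with probability $\varepsilon/20$. An agent that finds $\|\mathbf Z_k\|>1$ replaces its block by zero.

**Budgets.** Put $F_k'=B_k\wedge F_k$ and $\nu_k=C_2\Lambda(\varepsilon)dd_k=C_2\ell td_k$. We have $\ln(2+n/t)=O(\ell)$. So, for large $C_2$, Proposition 6.2 uses at most $\nu_k/(\gamma_k\eta^2)$ uplink bits and $\nu_k\gamma_k$ feedback bits.

If the constant $c$ in the theorem is small enough, then $(B_k+dd_k)(F_k'+dd_k)\ge4\nu_k^2/\eta^2$. Because $F_k'\le B_k$ and $dd_k\le\nu_k$, it follows that
$$B_k\ge\nu_k/\eta,\qquad B_k\,(F_k'\vee\nu_k)\ge\nu_k^2/\eta^2.\tag{4}$$
If $F_k'\ge\nu_k$, take $\gamma_k=(F_k'/\nu_k)\wedge(1/\eta)$. By (4), both budgets suffice.

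**Agents with little feedback.** If $F_k'<\nu_k$, then (4) gives $B_k\ge\nu_k/\eta^2$. Such an agent rounds each entry of $\mathbf Z_k$, independently and without bias, to a neighboring multiple of $\eta/(11\sqrt n)$. It sends the result in Phase 1.

The $d_kn$ resulting integers have absolute values summing to at most $12d_kn/\eta$. There are at most $(C/\eta)^{d_kn}$ such arrays. Thus $O(d_kn\ell)$ bits suffice, which is at most $\nu_k/\eta^2$ for large $C_2$.

Let $\mathbf Z'$ be $\mathbf Z$ with these blocks rounded. By Lemma 2.2, $\|\mathbf Z'-\mathbf Z\|\le\eta$ except with probability $e^{-10n}$.

**The estimate.** Run Proposition 6.2 on $\mathbf Z'$, whose rounded blocks are known to the server. Outside an event of probability $\varepsilon/20+e^{-10n}+e^{-t}\le\varepsilon/4$, we have $\|\mathbf Z'\|\le1$ and
$$\|\widehat{\mathbf G}-\mathbf Z\mathbf Z^\top\|\le\eta+\|\mathbf Z'\mathbf Z'^\top-\mathbf Z\mathbf Z^\top\|\le3\eta .$$
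The server outputs a matrix in $\{\mathbf M:0\preceq\mathbf M\preceq\sigma^2\mathbf I\}$ nearest to $4\sigma^2\widehat{\mathbf G}$ in operator norm. This set contains $\mathbf C$. Hence the error is at most doubled, and it never exceeds $\sigma^2$. Therefore
$$\mathbb E\|\widehat{\mathbf C}-\mathbf C\|\le2\sigma^2\Big(12\eta+\frac\varepsilon{20}\Big)+\frac{\sigma^2\varepsilon}4\le\sigma^2\varepsilon.\qquad∎$$

*Proof of Corollary 4.5.* Let the columns of $\mathbf Z$ be the $m$ samples divided by $2\sigma\sqrt m$. Then $\|\mathbf Z\|\le1$ with probability tending to one. For large $m$, apply Proposition 6.2 with $t=\kappa_m^{1/3}$, $\eta=\kappa_m^{-1/3}m^{-1/2}$ and $\gamma_k=1/\eta$, and output $4\sigma^2\widehat{\mathbf G}$. The cost is $O(\kappa_m^{2/3}\sqrt m\ln m)$. The converse is Theorem 4.1 with $\mathcal S=\{k\}$. ∎

## 7 Interactive Cross-Covariance Estimation

We now turn to the setting of [1, Section 7], where there is no server. Alice holds $d_1$ coordinates and Bob holds $d_2$. They exchange $B$ bits in total, and both must output an estimate of the cross-covariance $\mathbf C_{21}$. Classically, error $\sigma^2\varepsilon$ costs $\widetilde\Theta(d_1d_2/\varepsilon^2)$ bits.

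**Theorem 7.1.** Suppose that Alice and Bob share entanglement. For all $d_1,d_2,m$, every protocol has worst-case expected operator norm error at least
$$c\sigma^2\frac{d_1d_2}{B+d_1d_2}.$$
Conversely, let $0<\varepsilon\le1$, $m\ge Cd/\varepsilon^2$ and $B\ge C\Lambda(\varepsilon)d_1d_2/\varepsilon$. Then four messages achieve expected error at most $\sigma^2\varepsilon$. Both statements hold in Frobenius norm with the error multiplied by $\sqrt{d_1\wedge d_2}$.

*Proof.* For the lower bound, regard Bob as the server merged with $\mathcal S^c$. Case (i) of Lemma 5.1 applies with $b+f\le B$, and (3) gives the claim.

For the upper bound, assume by symmetry that $d_1\le d_2$. Bob acts as the server in Section 6.3, with accuracy $\varepsilon/2$ and $\gamma_1=1/\eta$. His own block needs no communication. Alice's link carries $O(\Lambda(\varepsilon)dd_1/\varepsilon)$ bits, and $dd_1\le2d_1d_2$.

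Bob then rounds $\widehat{\mathbf C}_{21}$ to a $(\sigma^2\varepsilon/2)$-net of the operator norm ball of radius $\sigma^2$. Such a net needs at most $(6/\varepsilon)^{d_1d_2}$ points, so he can announce the result with $O(d_1d_2\ell)$ bits. ∎

## 8 Conclusion

The $1/\varepsilon^2$ cost of feature-split covariance estimation is unavoidable without entanglement, and it is unavoidable without feedback. When both are available, accuracy is governed by the product of the uplink and feedback budgets, up to the point where they are equal. One round of feedback is then as good as any number of rounds, up to the factor $\Lambda$.

We have not determined whether any part of this logarithmic factor is necessary. For an agent that holds almost all the features, Theorems 4.2 and 7.1 settle the cost without feedback and the total interactive cost, but the curve between them is open. So is the region of individual budgets when some $F_k$ exceeds $B_k$. Finally, the scheme assumes noiseless quantum operations, and we have not studied its tolerance to noise.

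## References

[1] M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

[2] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[3] Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Trans. Inf. Theory* 34, 1988.

[4] T. S. Han and S. Amari. Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory* 44, 1998.

[5] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory* 65, 2019.

[6] J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

[7] R. Cleve and H. Buhrman. Substituting quantum entanglement for communication. *Phys. Rev. A* 56, 1997.

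[8] H. Buhrman, R. Cleve and A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

[9] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[10] J. Brody, A. Chakrabarti, O. Regev, T. Vidick and R. de Wolf. Better Gap-Hamming lower bounds via better round elimination. arXiv:0912.5276, 2009.

[11] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67, 2003.

[12] K. Oshio, K. Wada and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

[13] J. Haah, R. Kothari, R. O'Donnell and E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.

[14] A. Montanaro and C. Shao. Quantum communication complexity of linear regression. *ACM Trans. Comput. Theory* 16, 2024.

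[15] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34, 2009.

[16] A. Ben-Aroya, O. Regev and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.

[17] U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 1993.

[18] E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A* 60, 1999.

[19] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19, 2009.

[20] G. De Palma and S. Huber. The conditional entropy power inequality for quantum additive noise channels. *J. Math. Phys.* 59, 2018.

[21] A. Sørensen and K. Mølmer. Entanglement and quantum computation with ions in thermal motion. *Phys. Rev. A* 62, 2000.

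[22] T. P. Spiller, K. Nemoto, S. L. Braunstein, W. J. Munro, P. van Loock and G. J. Milburn. Quantum computation by communication. *New J. Phys.* 8, 2006.

[23] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 2005.

[24] J. M. Arrazola and N. Lütkenhaus. Quantum communication with coherent states and linear optics. *Phys. Rev. A* 90, 2014.

[25] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[26] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[27] C. Weedbrook et al. Gaussian quantum information. *Rev. Mod. Phys.* 84, 2012.

[28] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11, 1973.

[29] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[30] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

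[31] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

## Appendix A. Proof of Lemma 3.3

Let $g(x)$ act on the space $\mathcal H$, and write $g_j=I_j(\mathsf a)$, where $\mathsf a$ is a symmetric tensor with matrix entries. For $0\le i\le j$, contracting $i$ indices makes $\mathsf a$ into an operator
$$\mathsf a^{(i)}:(\mathbb C^N)^{\otimes i}\otimes\mathcal H\to(\mathbb C^N)^{\otimes(j-i)}\otimes\mathcal H .$$
For an $\mathcal H$-valued function $P$, write $\|P\|_2^2=\mathbb E|P(X)|^2$.

**Step 1: the norms of the operators $\mathsf a^{(i)}$.** Let $X',X''$ be independent standard Gaussian vectors. Let $\mathsf v,\mathsf v'$ be symmetric $\mathcal H$-valued tensors of orders $i$ and $j-i$. Applying (H2) in $X'$ and in $X''$ gives
$$\mathbb E\Big\langle I_{j-i}(\mathsf v')(X''),\ g\Big(\frac{X'+X''}{\sqrt2}\Big)I_i(\mathsf v)(X')\Big\rangle=2^{-j/2}\,j!\,\langle\mathsf v',\mathsf a^{(i)}\mathsf v\rangle$$
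when $g$ is a polynomial. Both sides are continuous in $g\in L^2$, so the identity holds for our $g$.

Since $\|g\|\le1$, the left side has modulus at most $\sqrt{i!(j-i)!}\,|\mathsf v||\mathsf v'|$, by Cauchy–Schwarz and (H1). Because $\mathsf a$ is symmetric, symmetric $\mathsf v,\mathsf v'$ suffice to compute the norm. Hence
$$\|\mathsf a^{(i)}\|\le2^{j/2}\frac{\sqrt{i!(j-i)!}}{j!}.\tag{5}$$

**Step 2: multiplication by $g_j$.** Let $\mathsf v$ be symmetric of order $n$. The contraction $\mathsf a\otimes_i\mathsf v$ equals $(\mathsf a^{(i)}\otimes\mathrm{Id})\mathsf v$. By (H1) and (5), the $i$-th term of (H3) has $L^2$ norm at most
$$i!\binom ji\binom ni\sqrt{(j+n-2i)!}\,\|\mathsf a^{(i)}\|\,|\mathsf v|\ \le\ 2^{j/2}\sqrt{\binom ni\binom{n+j-2i}{j-i}}\ \|I_n(\mathsf v)\|_2 .$$
For fixed $i$, different input degrees give different output degrees, and so give orthogonal terms. Thus every $\mathcal H$-valued polynomial $P$ of degree at most $n$ satisfies
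$$\|g_jP\|_2\le2^{j/2}\sum_{i=0}^j\sqrt{\binom ni\binom{n+j}{j-i}}\ \|P\|_2\le\sqrt{2^j(j+1)\binom{2n+j}j}\ \|P\|_2 .$$
The last step uses Cauchy–Schwarz and Vandermonde's identity. If $n\le(l-1)j$, then $\binom{2n+j}j\le(2el)^j$. Together with $j+1\le2^j$, this gives
$$\|g_jP\|_2\le(8el)^{j/2}\|P\|_2 .$$

**Step 3: iteration.** Start with a constant unit vector $v\in\mathcal H$ and apply Step 2 a total of $l$ times. Since $g_j$ is Hermitian,
$$\langle v,\mathbb E[g_j^{2l}]v\rangle=\|g_j^lv\|_2^2\le(8el)^{jl}.\qquad∎$$

## Appendix B. Proof of Lemma 6.1

We have $a_q^2=\binom{2T}{T+q}\binom{2T}{T-q}/\binom{4T}{2T}$. Draw $2T$ objects without replacement from $4T$ objects, half of which are marked. Then $a_q^2$ is the probability of drawing $T+q$ marked ones. Hoeffding's comparison with sampling with replacement [30] gives $\sum_qa_q^2e^{\lambda q}\le e^{\lambda^2T/4}$, which proves the first claim.

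For the second, let $|e_\varphi\rangle=\sum_qe^{\mathrm iq\varphi}|q\rangle$. The operators $|e_\varphi\rangle\langle e_\varphi|\,d\varphi/2\pi$, for $\varphi\in(-\pi,\pi]$, integrate to the identity and so define a measurement. By the binomial theorem, its outcome has density
$$\frac1{2\pi}\Big|\sum_qa_qe^{\mathrm iq(\theta-\varphi)}\Big|^2\ \propto\ \cos^{4T}\frac{\varphi-\theta}2 .$$
So the outcome is $\theta+\xi$ modulo $2\pi$, where $\xi$ has a symmetric density $e^{-V}$ on $(-\pi,\pi)$ with $V''(\xi)=T/\cos^2(\xi/2)\ge T$.

Every exponential tilt of this density has the same $V''$. By the Brascamp–Lieb variance inequality [31], every tilt has variance at most $1/T$. The logarithm of $\mathbb Ee^{\lambda\xi}$ therefore has second derivative at most $1/T$. It vanishes at zero together with its first derivative, so $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(2T)}$. ∎
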